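# Predictive MDL Using Sufficient Statistics: Three Parameters Can Hide Any Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficient statistic method (SSM) codes real-valued data without a prior. It writes the sufficient statistic as a function of the parameter and of noise, and solves for the parameter. We study how much the resulting fiducial distribution depends on the equation chosen, when the equation is smooth and invertible in both the noise and the parameter. With one parameter there is no dependence. With two there is, but under a moment condition it is limited by a sharp information inequality. With three or more, the SSM distributions are dense in total variation among all continuous data-dependent distributions, uniformly on compact sets of data, while the model is kept exactly. This holds for the vector Gaussian models and for every exponential family to which Fisher's step-by-step construction applies. The choice of equation can therefore imitate any prior, and three is the smallest dimension in which it can.

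## I. Introduction

A method for finding unexpected data should not have to be told what to expect. Atypicality [1], [2] follows this principle by flagging a sequence when a universal coder describes it more briefly than the coder for typical data. For real-valued data the universal coder is built with minimum description length (MDL), and one would like it to depend on the model alone.

Sabeti and Høst-Madsen [1] proposed the sufficient statistic method for this purpose. It replaces the point estimate of predictive MDL [3] with a distribution on the parameter, found by inverting an equation for the sufficient statistic. A model has many such equations, so the method is free of prior information only to the extent that the choice does not matter. Theorem 6 of [1] asserts that it does not, provided the equation is smooth and one-to-one.

This distribution is Fisher's fiducial distribution [4], and the question has a long history, reviewed in [5]. Uniqueness holds for one parameter, and Lindley [6] showed that the result is then a Bayes posterior only for transformed location families. For several parameters, Mauldon [7] and Tukey [8] found different invertible equations with different answers. Later theories treat the equation as part of the model [9], [10], or select it by a group structure [11] or an ordering of the parameters [12]. When one regular equation is used for every sample, the choice has no effect to first order [10]. The SSM, however, chooses a new equation at each sample size.

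The known examples show that the answer can change. We know of no result saying how far it can change within the class of smooth invertible equations. This paper shows that the extent depends on the number $k$ of parameters.

- For $k=2$ the SSM distribution can be displaced by any amount, but it cannot be concentrated on a preferred parameter value (Theorem 3).
- For $k\ge3$ it can be brought arbitrarily close to any prescribed distribution (Theorem 6). This is our main result.

## II. The Sufficient Statistic Method

Let the sufficient statistic $T$ have density $f(t|\theta)$, where $t\in\mathcal T$, $\theta\in\Theta$, and both sets are open in $\mathbb R^k$. As in [1], the noise can be taken uniform on $Q=(0,1)^k$. Smooth means $C^\infty$, and logarithms are to base 2.

**Definition 1.** A *pivot* for $f$ is a smooth map $u:\mathcal T\times\Theta\to Q$ such that

1. for each $\theta$, $u(\cdot,\theta)$ is a diffeomorphism onto $Q$, and $u(T,\theta)$ is uniform when $T\sim f(\cdot|\theta)$;
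2. for each $t$, $u(t,\cdot)$ is a diffeomorphism onto $Q$.

The relation $y=u(t,\theta)$ can be solved smoothly as $t=s(y,\theta)$ or as $\theta=r(y,t)$. The *SSM distribution* is the law of $r(Y,t)$ for uniform $Y$. Its density is

$$g(\theta|t)=|\det\partial_\theta u(t,\theta)|=f(t|\theta)\,|\det\partial_\theta s(y,\theta)|,\qquad y=u(t,\theta).\tag{1}$$

Every pivot is exactly calibrated. For each Borel set $A\subset Q$, the region $\{\theta:u(t,\theta)\in A\}$ has both coverage probability and SSM probability equal to the volume of $A$.

The next sample $X$ is independent of $T$ and has density $f(x|\theta)$. Its coding density and redundancy are

$$q_g(x|t)=\int f(x|\theta)g(\theta|t)\,d\theta,\qquad R(\theta,g)=E_\theta\log\frac{f(X|\theta)}{q_g(X|T)}.\tag{2}$$

We use the same notation when $g$ is any data-dependent density.

Call a pivot *tame* if there is a smooth $\rho:\mathcal T\to[0,\infty)$ with compact sublevel sets such that

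$$E\,|\nabla_\theta\,\rho(s(Y,\theta))|<\infty\quad\text{for all }\theta.$$

When $\mathcal T=\mathbb R^k$, it suffices that $E\|\partial_\theta s(Y,\theta)\|<\infty$.

For $k=1$, the map $u(\cdot,\theta)$ is monotone, so it equals the distribution function $F(\cdot|\theta)$ or $1-F(\cdot|\theta)$. Hence $g=|\partial_\theta F|$ for every pivot. The proof of [1, Theorem 6] passes from equality of Jacobian determinants to equality of Jacobian matrices, and this step fails for $k\ge2$.

## III. Two Parameters

### A. A Gaussian Example

Let $T\sim\mathcal N(\theta,\mathbf I_2)$. The usual equation $t=\theta+y$, with standard normal noise, gives the SSM distribution $\mathcal N(t,\mathbf I_2)$. In the spirit of [8], we rearrange the noise in a way that depends on $\theta$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix $c>0$ and put

$$K(y)=\varphi(y_1)\big[\Phi(y_2+c)-\Phi(y_2)\big],\qquad W(y)=\frac{(\partial_2K,\,-\partial_1K)}{\varphi(y_1)\varphi(y_2)}.$$

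The function $K$ is positive, vanishes at infinity, and is constant along trajectories of $W$. The trajectories are therefore bounded, and the flow $\psi^a$ of $W$ exists for all times $a$. The flow preserves the normal law because the numerator of $W$ is divergence free. Thus

$$s(y,\theta)=\theta+\psi^{\theta_1}(y)$$

describes the same model.

For fixed $y$, the component $s_1$ depends only on $\theta_1$ and differs from it by a bounded amount. Its derivative is

$$1+W_1(t-\theta)=\frac{\varphi(t_2-\theta_2+c)}{\varphi(t_2-\theta_2)}>0.$$

Also $\partial s_2/\partial\theta_2=1$. After applying $\Phi$ to each noise coordinate we therefore have a pivot. It is tame because $\int|\nabla K|<\infty$. By (1), its SSM distribution is

$$\mathcal N(t+ce_2,\mathbf I_2).$$

This equation is real analytic and meets the hypotheses of [1, Theorem 6].

For the mean $\bar x_n$ of $n$ samples, rescaling gives $\mathcal N(\bar x_n+ce_2,\mathbf I_2/n)$ for any $c>0$. Its redundancy is

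$$\log\Big(1+\frac1n\Big)+\frac{nc^2}{2(n+1)}\log e,$$

which does not tend to zero. So an SSM code need not be universal.

### B. An Information Bound

Some rigidity nevertheless remains. Fix a tame pivot and a value $\theta$, and define

$$v_i(t)=\frac{\partial s}{\partial\theta_i}\big(u(t,\theta),\theta\big),\qquad F_i=\frac12\int\Big|\frac{\partial f(t|\theta)}{\partial\theta_i}\Big|\,dt.$$

The vector fields $v_i$ are linearly independent at every point. Differentiating $\int\chi f\,dt=\int_Q\chi(s(y,\theta))\,dy$ for smooth compactly supported $\chi$ gives

$$\operatorname{div}(fv_i)=-\partial f/\partial\theta_i.\tag{3}$$

**Lemma 2.** *Suppose $F_i<\infty$. Let $w\ge0$ be continuous on $\mathcal T$, with time integral at most 1 along every maximal trajectory of $v_i$. Then $\int fw\,dt\le F_i$.*

*Proof.* Let $H(t)\in[0,1]$ be the integral of $w$ along the part of the trajectory that precedes $t$. It is a Borel function whose derivative along trajectories is $w$. Integration by parts in flow-box coordinates, together with (3), gives

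$$\int\chi fw=\int H\chi\,\frac{\partial f}{\partial\theta_i}-\int Hf\,v_i\cdot\nabla\chi$$

for smooth compactly supported $\chi$.

Take $\chi=\kappa(\rho-b)$, where $\kappa$ decreases smoothly from 1 to 0 on $[0,1]$ and is constant on either side. As $b\to\infty$, tameness gives $\int f|v_i\cdot\nabla\chi|\to0$. Hence $\int fw=\int H\,\partial f/\partial\theta_i$. The same cutoffs in (3) give $\int\partial f/\partial\theta_i=0$, so the positive part of $\partial f/\partial\theta_i$ has integral $F_i$. Since $0\le H\le1$, the claim follows. ∎

**Theorem 3.** *Let $k=2$, and suppose that the Fisher information matrix $J(\theta)$ of $T$ is finite. Every tame pivot satisfies*

$$E_\theta\,g(\theta|T)\le F_1F_2\le\tfrac14\sqrt{\det J(\theta)}\tag{4}$$

*in orthonormal coordinates that diagonalize $J(\theta)$. The first inequality holds in all coordinates, and its constant cannot be improved.*

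*Proof.* We use the Poincaré–Bendixson theorem [13, Ch. VII]. In a simply connected planar domain, a nonempty compact set that is forward or backward invariant under a smooth vector field contains a zero or a periodic orbit, and every periodic orbit encloses a zero.

The domain $\mathcal T$ is diffeomorphic to a square and the $v_i$ have no zeros, so they have no periodic orbits. Let $\gamma:[0,\ell]\to\mathcal T$ be a piece of a trajectory of $v_2$. It is an embedded arc transverse to $v_1$. A trajectory of $v_1$ meets it at most once. Otherwise the piece between two successive meetings, closed up along $\gamma$, would bound a forward or backward invariant disc.

Use coordinates $(a,b)$ near the arc, obtained by following $v_1$ for time $a$ from $\gamma(b)$. Let $w=\kappa(a)\chi(b)$, where $\kappa$ is a smooth probability density supported near 0, and $\chi$ is smooth with $0\le\chi\le1$ and compact support in $(0,\ell)$. Lemma 2 applies with $i=1$. Concentrate $\kappa$ at 0 and then let $\chi$ increase to 1. Since $g=f|\det(v_1,v_2)|$ by (1), we get

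$$\int_0^\ell g(\theta|\gamma(b))\,db\le F_1.$$

This holds for every piece of every trajectory of $v_2$. Lemma 2 with $i=2$ and $w=g(\theta|\cdot)/F_1$ now gives the first inequality.

The Cauchy–Schwarz inequality gives $F_i\le\frac12\sqrt{J_{ii}}$, and hence the second. Rotating $\Theta$ changes neither $g$ nor $\det J$.

For sharpness, take $f(t|\theta)=f_0(t_1-\theta_1)f_0(t_2-\theta_2)$ with the usual location pivot and $f_0(x)\propto e^{-x^{2j}}$. The two sides are $(\int f_0^2)^2$ and $(\max f_0)^2$, and their ratio tends to 1 as $j\to\infty$. ∎

For the location pivot, the first inequality is the planar Gagliardo–Nirenberg inequality. Related determinant bounds are known for symmetric positive tensors [14], and for pairs of planar vector fields under sign conditions [15]. Here the invertibility of the pivot takes the place of those conditions.

**Corollary 4.** *Let $k=2$, let $J$ be bounded near $\theta_0$, and let $L\subset\mathcal T$ be compact. There are constants $C,\delta_0>0$ such that every tame pivot satisfies*

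$$\int_L\int_{|\theta-\theta_0|<\delta}g(\theta|t)\,d\theta\,dt\le C\delta^2\qquad(\delta<\delta_0).$$

*Proof.* Integrate (4) over the disc, and use that $f$ is bounded below for $t\in L$ and $\theta$ near $\theta_0$. ∎

By Jensen's inequality, (4) also gives

$$E_\theta[-\log g(\theta|T)]\ge 2-\tfrac12\log\det J(\theta).$$

With two parameters, therefore, no tame equation can make a chosen value of $\theta$ arbitrarily cheap to describe.

## IV. Three or More Parameters

We start from a pivot of the kind used in practice.

**Definition 5.** A pivot is *stepwise* if the first component of $r(y,t)$ depends on $y$ only through $y_1$, and the last component of $s(y,\theta)$ depends on $y$ only through $y_k$:

$$\theta_1=H(t,y_1),\qquad t_k=h(\theta,y_k).\tag{5}$$

Since $\partial_yr$ and $\partial_ys$ are invertible, $\partial H/\partial y_1$ and $\partial h/\partial y_k$ never vanish. Section V gives stepwise pivots for the standard models.

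**Theorem 6.** *Let $k\ge3$, and suppose that $f$ has a stepwise pivot with SSM density $g_0$. Let $p(\theta|t)$ be any jointly continuous family of probability densities on $\Theta$. For every compact $L\subset\mathcal T$ and every $\eta>0$, there is a pivot for $f$ whose SSM density $\tilde g$ satisfies*

$$\sup_{t\in L}\int|\tilde g(\theta|t)-p(\theta|t)|\,d\theta<\eta.\tag{6}$$

*The new equation agrees with the old one for noise values outside a compact subset of $Q$, so it is tame if the old one is. If $p\ge\alpha g_0$ for some $\alpha\in(0,1)$, we can also have $\tilde g\ge\alpha g_0/4$ everywhere.*

The proof rests on two invariances. Composing a pivot with a volume-preserving map of $Q$ that depends on $\theta$ leaves the model unchanged. Composing it with one that depends on $t$ leaves $g$ unchanged. We construct a map of the first kind that factors into a map of the second kind and, up to a small error, a prescribed shift along lines. We then arrange that these lines are spread evenly through $\Theta$.

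Fast volume-preserving flows and cyclic permutations of small cubes are familiar tools in ergodic theory [16], [17]. What has to be added here is control of invertibility in $t$ and $\theta$ at the same time.

We will twice use the vector field

$$\partial_l(\chi y_l)\,e_i-\partial_i(\chi y_l)\,e_l,\qquad i\ne l,\tag{7}$$

where $\chi$ is a smooth cutoff. It is divergence free, is supported in the support of $\chi$, and equals $e_i$ on any open set where $\chi=1$.

### A. Moving Mass Along Lines

Write points of $Q$ as $z=(z_1,z')$. A *column* is an open box $I\times B$ with closure in $Q$, where $I$ is an interval of values of $z_1$. A pivot $z(t,\theta)$ is *flat* on a column $C$ if there is a smooth function $h_C$ such that

$$t_k=h_C\big(\theta,z_k(t,\theta)\big)\quad\text{whenever }z(t,\theta)\in C.$$

As in (5), $\partial h_C/\partial z_k$ never vanishes.

**Lemma 7.** *Let $k\ge3$. Let $z$ be a pivot with SSM density $g_0$ that is flat on each of finitely many disjoint columns $C_j$. Let $\Gamma(t,z)$ be smooth, compactly supported in $\mathcal T\times\bigcup_jC_j$, and satisfy $1+\partial_{z_1}\Gamma>0$. For every $\delta>0$ there is a pivot, equal to $z$ wherever $z$ lies outside the columns, whose SSM density satisfies*

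$$\left|\frac{\tilde g(\theta|t)}{g_0(\theta|t)}-1-\partial_{z_1}\Gamma\big(t,z(t,\theta)\big)\right|\le\delta\quad\text{for all }t,\theta.$$

*Proof.* Any two of $t,\theta,z$ determine the third smoothly. We write $t(z,\theta)$ and $\theta(z,t)$ accordingly. On $C_j$ put $A(\theta,z)=h_{C_j}(\theta,z_k)$.

*A fast flow.* Choose closed boxes $D_j\subset C_j$ such that $\Gamma$ is supported in $\mathcal T\times\bigcup_jD_j$. By (7) with $i=1$ and $l=2$, there is a divergence-free field $W$, compactly supported in the columns, that equals $e_1$ on every $D_j$. Since $k\ge3$, its last component is zero. Let $\psi^a$ be its flow. For $\epsilon>0$ define

$$M^\epsilon_\theta(z)=\psi^{A(\theta,z)/\epsilon}(z)$$

in the columns, and $M^\epsilon_\theta(z)=z$ elsewhere. On each slice $z_k=\text{const}$ of a column, this is a divergence-free flow run for a constant time. So $M^\epsilon_\theta$ is a volume-preserving diffeomorphism of $Q$, smooth in $\theta$.

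*A small displacement.* Put

$$G(\theta,z)=\frac{\Gamma(t(z,\theta),z)}{\partial_{z_k}A(\theta,z)}$$

in the columns and $G=0$ elsewhere. This function has compact support in $\Theta\times\bigcup_jD_j$.

For each column, choose a cutoff $\kappa_j(z_1)$ that is compactly supported in the column's interval and equals 1 on a neighborhood of the projection of $C_j\cap\operatorname{supp}W$. On that column, integrating from its lower end, set

$$P=\kappa_j(z_1)\int^{z_1}G(\theta,a,z')\,da,\qquad V=(\partial_{z_1}P)\,e_k-(\partial_{z_k}P)\,e_1.$$

Extended by zero, $V$ is divergence free in $z$ and has compact support in $\Theta\times\bigcup_jC_j$. Moreover $V_k=G$ on $\operatorname{supp}W$.

Let $\Xi^\epsilon_\theta$ be the time-$\epsilon$ flow of $V(\theta,\cdot)$, and define

$$\tilde u(t,\theta)=M^\epsilon_\theta\big(\Xi^\epsilon_\theta(z(t,\theta))\big).$$

For fixed $\theta$ we have composed $z$ with volume-preserving diffeomorphisms. Condition 1 of Definition 1 therefore holds exactly, for every $\epsilon>0$.

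*The same map at fixed $t$.* Use $(t,z)$ as coordinates, with $\theta=\theta(z,t)$. Put $\xi=\Xi^\epsilon_\theta(z)$, and let

$$\Gamma_\epsilon(t,z)=\frac{A(\theta,\xi)-A(\theta,z)}{\epsilon}$$

in the columns and $\Gamma_\epsilon=0$ elsewhere. This extends smoothly to $\epsilon=0$, with $\Gamma_0=V_k\,\partial_{z_k}A$. In particular $\Gamma_0=\Gamma$ on $\operatorname{supp}W$.

By flatness, $A(\theta,z)=t_k$ in the columns. Hence, on all of $Q$,

$$\tilde u=\psi^{t_k/\epsilon}\big(S_\epsilon(t,z)\big),\qquad S_\epsilon(t,z)=\psi^{\Gamma_\epsilon(t,z)}(\xi).\tag{8}$$

The outer map depends only on $t$ and is a volume-preserving diffeomorphism. The inner map is smooth in $(\epsilon,t,z)$, including at $\epsilon=0$. It equals $z$ outside a compact subset of $\mathcal T\times Q$ that does not depend on $\epsilon$.

We claim that $S_0(t,z)=z+\Gamma(t,z)e_1$. Off the support of $W$ both sides equal $z$. On it, $S_0=\psi^{\Gamma}(z)$, and we need only consider points where $\Gamma\ne0$, which lie in some $D_j$. The map $z_1\mapsto z_1+\Gamma$ is increasing and fixes the two ends of $D_j$. So the segment from $z$ to $z+\Gamma e_1$ stays in $D_j$, where $W=e_1$. This proves the claim.

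Consequently, uniformly on $\mathcal T\times Q$,

$$\det\partial_zS_\epsilon\longrightarrow1+\partial_{z_1}\Gamma,$$

and the limit is bounded away from zero. For small $\epsilon$, each $S_\epsilon(t,\cdot)$ is thus a local diffeomorphism equal to the identity outside a compact set. It is proper, so it is a covering of the simply connected cube, and hence a diffeomorphism. By (8), condition 2 holds. By (1), $\tilde g=g_0\det\partial_zS_\epsilon$, which gives the estimate. ∎

### B. Spreading the Lines

Lemma 7 cannot transfer mass from one line $z'=\text{const}$ to another. We now make the lines wind through $\Theta$, so that each of them already carries nearly the right total mass.

**Lemma 8.** *Let $k\ge3$ and let $u$ be a stepwise pivot. Let $\lambda$ be smooth on $\mathcal T\times\overline Q$, with $\int_Q\lambda(t,y)\,dy=1$ for all $t$. Given a compact $L'\subset\mathcal T$ and $\delta>0$, there are*

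- *a pivot $z$ with the same SSM density as $u$, equal to $u$ wherever $u$ lies outside some compact subset of $Q$, and flat on finitely many disjoint columns $I\times B_j$;*
- *smooth functions $\beta_1(z_1)$ and $\beta_2(z')$ with values in $[0,1]$, compactly supported in $I$ and $\bigcup_jB_j$ respectively, with $\int_Q\beta_1\beta_2\ge1-\delta$;*

*such that the following holds. If $\mu$ is defined by $\mu(t,z(t,\theta))=\lambda(t,u(t,\theta))$, then*

$$\bar\mu(t,z')=\frac{\int\beta_1(z_1)\,\mu(t,z_1,z')\,dz_1}{\int\beta_1(z_1)\,dz_1}$$

*satisfies $|\bar\mu-1|\le\delta$ on $L'\times\bigcup_jB_j$.*

*Proof.* Let $\nu$ be a large even integer and $I=(1/\nu,1-1/\nu)$. The Appendix constructs disjoint open cubes $B_j$ of total volume $1-O(1/\nu)$ in $(0,1)^{k-1}$, and a smooth family $\Psi_\sigma$, $\sigma\in\mathbb R$, of diffeomorphisms of $Q$ with these properties.

(a) Each $\Psi_\sigma$ preserves every slice $y_1=\text{const}$ and the volume within it. It is the identity outside a fixed compact set.

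(b) On $I\times B_j$ we have $\Psi_\sigma(z)=(z_1,z'+c_j(\sigma))$, where $c_j$ is smooth with period 1.

(c) For $z'\in B_j$ and $w\in C^1([0,1]^{k-1})$,

$$\int_0^1w(z'+c_j(\sigma))\,d\sigma=\int w(y')\,dy'+O(\|w\|_{C^1}/\nu).$$

For a large frequency $\omega$, define

$$z(t,\theta)=\Psi_{\omega\theta_1}^{-1}(u(t,\theta)).$$

At fixed $\theta$, this is $u$ followed by a volume-preserving diffeomorphism. At fixed $t$, by (5), it is $u$ followed by $y\mapsto\Psi^{-1}_{\omega H(t,y_1)}(y)$. By (a), that is also a volume-preserving diffeomorphism. So $z$ is a pivot with the same SSM density.

On $I\times B_j$, (5) and (b) give

$$t_k=h\big(\theta,z_k+c_{j,k}(\omega\theta_1)\big),$$

where $c_{j,k}$ is the last component of $c_j$. Thus $z$ is flat on this column. There we also have

$$\mu(t,z)=\lambda\big(t,z_1,z'+c_j(\omega H(t,z_1))\big).$$

Choose the cutoffs with $\int\beta_1\beta_2=1-O(1/\nu)$. The function $\lambda(t,z_1,z'+c_j(\sigma))$ is the sum of its mean over $\sigma$ and the $\sigma$-derivative of a smooth periodic function. On $L'\times\overline I$, $|\partial H/\partial z_1|$ is bounded away from zero. One integration by parts in $z_1$ therefore shows that, for fixed $\nu$, the derivative term contributes $O(1/\omega)$ to $\bar\mu$, uniformly in $t\in L'$ and $z'$.

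By (c) and $\int\lambda=1$, the mean term contributes $1+O(1/\nu)$, with a constant that depends only on $\lambda$, $L'$ and $k$. Choosing first $\nu$ and then $\omega$ large proves the lemma. ∎

### C. Proof of Theorem 6

By mixing a small multiple of $g_0$ into $p$, we may assume $p\ge\alpha g_0$ for some $\alpha\in(0,1)$. Write

$$p(\theta|t)=g_0(\theta|t)\,\lambda(t,u(t,\theta)).$$

Each $\lambda(t,\cdot)$ is a probability density on $Q$ bounded below by $\alpha$. By Scheffé's lemma it depends continuously on $t$ in $L^1(Q)$. Densities that are smooth on $\overline Q$ and at least $\alpha$ are dense among such densities. Using a partition of unity in $t$, we may therefore assume that $\lambda$ is smooth on $\mathcal T\times\overline Q$. These two reductions change (6) by an arbitrarily small amount.

Choose a smooth cutoff $0\le\beta_0(t)\le1$ that equals 1 on $L$ and has compact support $L'$. Let $\lambda_{\max}$ be the maximum of $\lambda$ on $L'\times\overline Q$, and take $\delta\le\alpha/4$. Apply Lemma 8, put $\beta=\beta_0\beta_1\beta_2$, and define

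$$\Gamma(t,z)=\int_0^{z_1}\beta(t,a,z')\left(\frac{\mu(t,a,z')}{\bar\mu(t,z')}-1\right)da.$$

By the definition of $\bar\mu$, the integral over the whole interval is zero. So $\Gamma$ has compact support in $\mathcal T\times\bigcup_j(I\times B_j)$. Moreover,

$$1+\partial_{z_1}\Gamma=1-\beta+\beta\mu/\bar\mu\ \ge\ \alpha/2.$$

For $t\in L$,

$$\int_Q|1+\partial_{z_1}\Gamma-\mu|\,dz\le(1+\lambda_{\max})\int_Q(1-\beta)\,dz+\int_Q\frac{\beta\mu}{\bar\mu}\,|1-\bar\mu|\,dz\le(2+\lambda_{\max})\delta.$$

Now apply Lemma 7 with the same $\delta$. At fixed $t$ we have $g_0\,d\theta=dz$ and $p\,d\theta=\mu\,dz$. The left side of (6) is therefore at most $(3+\lambda_{\max})\delta$, which is as small as we wish. Also $\tilde g/g_0\ge\alpha/2-\delta\ge\alpha/4$. Finally, all the maps composed with $u$ equal the identity outside one compact subset of $Q$. ∎

### D. Consequences for Coding

**Corollary 9.** *In the setting of Theorem 6, let $p\ge\alpha g_0$ for some $\alpha\in(0,1)$. There is a sequence of pivots with SSM densities $g_i$ such that*

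$$R(\theta,g_i)\to R(\theta,p)$$

*at every $\theta$ with $R(\theta,g_0)<\infty$.*

*Proof.* Apply Theorem 6 with $\eta=1/i$ and compact sets $L_i$ that exhaust $\mathcal T$. Then $f(t|\theta)q_{g_i}(x|t)$ converges to $f(t|\theta)q_p(x|t)$ in $L^1$. Lower semicontinuity of relative entropy gives $\liminf R(\theta,g_i)\ge R(\theta,p)$.

Also $q_{g_i}(X|T)\to q_p(X|T)$ in probability under $\theta$, and

$$\log\frac{f(X|\theta)}{q_{g_i}(X|T)}\le\log\frac{f(X|\theta)}{q_{g_0}(X|T)}+\log\frac4\alpha.$$

The right side is integrable, so Fatou's lemma gives $\limsup R(\theta,g_i)\le R(\theta,p)$. ∎

The lower bound on $p$ costs little. Replacing any $p$ by $(1-\alpha)p+\alpha g_0$ adds at most $-\log(1-\alpha)$ bits of redundancy.

When $p$ is a Bayes posterior, Theorem 6 also has a frequentist reading. The regions $\{\theta:\tilde u(t,\theta)\in A\}$ are exact confidence regions. For all Borel sets $A$ and all $t\in L$, their posterior probability is within $\eta$ of their confidence level.

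Approximation cannot be replaced by equality everywhere, because no pivot gives the posterior of a proper prior. Suppose that $g=f\pi/m$, where $\pi$ and $m$ are probability densities. By (1), every map $s(y,\cdot)$ carries $\pi$ to $m$. Take compact sets $K\subset\Theta$ and $L\subset\mathcal T$, each of mass greater than $1/2$. Then $s(y,K)$ meets $L$ for every $y$. This makes $Q=u(L\times K)$ compact, a contradiction.

## V. Signal Processing Models

### A. Vector Gaussian Case with Unknown Mean

After whitening and scaling, $T\sim\mathcal N(\theta,\mathbf I_k)$. The pivot $u_i=\Phi(t_i-\theta_i)$ is stepwise and tame, so Theorem 6 applies for $k\ge3$.

The threshold is visible for the standard normal prior, whose posterior is $p(\cdot|t)=\mathcal N(t/2,\mathbf I_k/2)$. For $k\ge3$ this posterior is a limit of SSM distributions of tame pivots. For $k=2$, Theorem 3 gives $E_\theta\,g(\theta|T)\le1/(2\pi)$, whereas

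$$E_0\,p(0|T)=\frac2{3\pi}>\frac1{2\pi}.$$

The violation persists after averaging $\theta$ over a small disc and restricting $T$ to a large compact set. So in the plane this posterior is not such a limit.

### B. Vector Gaussian Case with Unknown Covariance

Let the samples be $\mathcal N(0,\Sigma)$ in $\mathbb R^M$, with $n\ge M\ge2$. Write the Cholesky factorizations $\sum_ix_ix_i^{\mathsf T}=SS^{\mathsf T}$ and $\Sigma=\Lambda\Lambda^{\mathsf T}$. Use the entries of $S$ and $\Lambda$ as coordinates, so that $k=M(M+1)/2\ge3$.

By Bartlett's decomposition [18], the lower triangular entries of $Z=\Lambda^{-1}S$ are independent, with $Z_{ii}^2\sim\chi^2_{n-i+1}$ and $Z_{ij}\sim\mathcal N(0,1)$ for $i>j$. Applying their distribution functions gives a pivot. It is stepwise because

$$\Lambda_{11}=S_{11}/Z_{11},\qquad S_{MM}=\Lambda_{MM}Z_{MM}.$$

Theorem 6 thus applies already to two sensors. Mauldon [7] obtained different fiducial distributions in this model by reordering the variables. Other smooth pivots approximate every continuous family of densities.

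### C. Vector Gaussian Case with Unknown Mean and Covariance

For $n>M\ge2$, use the centered sum of squares, with $n-1$ in place of $n$. Append the independent standard normal vector $\sqrt n\,\Lambda^{-1}(\bar x_n-\boldsymbol\mu)$ to $Z$. The two displayed relations are unchanged, so Theorem 6 again applies. The scalar model with unknown mean and variance has $k=2$ and falls under Theorem 3.

### D. Exponential Families

Let $f(t|\theta)\propto b(t)e^{\theta\cdot t}$. Fisher's step-by-step construction (see [12]) uses

$$u_i=P_\theta(T_i\le t_i\mid T_{i+1}=t_{i+1},\dots,T_k=t_k).$$

This depends only on $t_i,\dots,t_k$ and $\theta_1,\dots,\theta_i$. Whenever these functions form a pivot, it is stepwise.

They do so, for example, when $\mathcal T=\Theta=\mathbb R^k$ and $b$ is positive and smooth, with $b$ and all its derivatives decaying faster than any exponential. Then $u_i$ is smooth, with $\partial u_i/\partial t_i>0$ and $\partial u_i/\partial\theta_i<0$, and it runs through all of $(0,1)$ in either variable.

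## VI. Conclusion

Smoothness and invertibility determine the SSM with one parameter and constrain it with two. With three or more, they leave it arbitrary up to any prescribed error in the standard models. Exact calibration does not help, since every pivot has it. An SSM coder for such a model must therefore specify its equation, or a further principle that selects one, just as a Bayes coder must specify its prior.

Three questions remain open. We do not know whether Theorem 6 holds for every model that has a pivot, whether equality can be achieved on compact subsets of $\mathcal T\times\Theta$, or whether Theorem 3 needs tameness.

## Appendix: Construction of the Maps $\Psi_\sigma$

Let $m=k-1\ge2$, and divide $(0,1)^m$ into $N=\nu^m$ cubical cells. The cells have a cyclic order in which consecutive cells share a face. To see this, traverse the last $m-1$ coordinates by a back-and-forth path. This arranges the cells in a $\nu\times\nu^{m-1}$ rectangular grid, which has a Hamiltonian cycle because $\nu$ is even.

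In every cell but one, place a concentric open cube $B_j$ of side $(1-1/\nu)/\nu$. We call these tiles. Their total volume is $1-O(1/\nu)$.

A *move* slides the tile that precedes the empty cell into it. The closed box swept out lies in the interior of the union of the two cells. Since $m\ge2$, (7) gives a divergence-free field that is supported in this interior and is a constant unit vector in the sliding direction near the swept box. Multiplied by a smooth time profile that vanishes near both ends of the move, it translates this tile and leaves the others fixed.

Perform moves in succession, each of duration $1/(N(N-1))$. Every tile advances once in $N-1$ moves, so all tiles are back in place at time 1. Extend the field periodically in time. Multiply it by a smooth function of $y_1$ that is compactly supported in $(0,1)$ and equals 1 on $I$. Let $\Psi_\sigma$ be the resulting flow on $Q$ from time 0 to time $\sigma$. Properties (a) and (b) follow directly.

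During one period, each tile is in motion for a fraction $1/(N-1)$ of the time, and it rests equally long in each of the $N$ cells. On a cell, $w$ varies by $O(\|w\|_{C^1}/\nu)$. This proves (c).
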